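# Tracking Error and Mileage in Distributed Online Demand Response: Exact Gains and the Price of Optimal Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the dual averaging scheme D-ODWDA of [1] guarantees for the two quantities metered in frequency regulation: the absolute tracking error and the mileage, or total movement, of the loads. With a doubly stochastic network matrix and a constant step size, we determine both worst-case gains on every network. The mileage never exceeds that of the setpoint. The tracking error per unit of setpoint mileage is at most $2n/\alpha$ plus a random-walk hitting time, and this constant is exact. A constant step leaves the dispatch suboptimal, and we show that correcting this has a price. On a ring of $n$ buildings, consider local algorithms that reach a constant-factor optimal dispatch within $O(p^c)$ rounds on fleets of period $p$, where $c>1$. Their best mileage gain is $(2+o(1))\log\log n/\log c$. For anonymous algorithms that converge to the optimum, the gain is unbounded even with two types of buildings.

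## I. Introduction

Frequency regulation asks an aggregation of loads to follow a setpoint that changes every few seconds. The system operator measures the absolute error in each round, so a surplus does not cancel a later deficit. Building owners care about the mileage of their fans, which causes wear. A distributed algorithm can follow the setpoint well and still create mileage by passing the same adjustment from one building to another.

Lesage-Landry and Callaway [1] dispatch commercial buildings with D-ODWDA, a constant-step form of distributed dual averaging [2]. They analyze the regret of the dual variables. Their simulations also show that when small buildings saturate, the others take over the shortfall. In this work, we ask what this hand-over costs in tracking error and in mileage, and whether an algorithm that dispatches optimally could pay as little.

*Related work.* Dynamic regret bounds for distributed online convex optimization appear in [3]–[5]. Those of [3], [5] grow with the horizon, and the constraint measure of [5] lets errors cancel over time. Reference [4] removes the horizon under strong convexity, which fails here because a saturated building has an affine dual loss. Exact distributed dispatch algorithms are given in [6], [7], and [6] studies robustness to varying loads.

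The closest work is by Yun, Shim and Ahn [8]. They study a continuous-time counterpart of the recursion below. They prove that supply meets demand in the limit and that the dispatch approaches the optimum as the coupling gain grows. To our knowledge, none of these works bounds the mileage or identifies the worst-case cumulative tracking error.

We borrow several tools. Monotone conservative maps are $\ell_1$-nonexpansive [9], a fact behind total-variation-diminishing schemes [10] and the stability of flow networks [11]. The view of a constant step as a consensus penalty is from [12]. The inability of anonymous processors to distinguish a ring from its covers is from [13]. Instance-dependent settling times are studied in [14]. Lower bounds on recourse in load balancing, such as [15], rely on changing inputs. In ours, the input is constant and the movement comes from locality alone.

Our contributions are the following:

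- We compute the worst-case mileage and tracking gains of D-ODWDA on every doubly stochastic network (Theorems 1 and 2). The bounds involve no horizon, no strong convexity constant and no Slater margin.
- We prove that bounded mileage gain, near-optimal dispatch and scalability are incompatible for every local algorithm. We find the optimal gain, with its leading constant when $c>1$ (Theorems 3 and 4). Two interleaved copies of D-ODWDA attain the order $\log\log n$.

## II. Preliminaries

*Notation.* A *fleet* consists of $n\ge2$ buildings with limits $\underline a_i<0<\overline a_i$. Let $\mathcal A=\prod_i[\underline a_i,\overline a_i]$. A setpoint $s$ is *feasible* if $\sum_i\underline a_i\le s\le\sum_i\overline a_i$. It is *$k$-secure* if it stays feasible after any $k-1$ buildings are removed. Thus 1-secure means feasible, and 2-secure is the usual $N-1$ criterion. The optimal dispatch is
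$$a^\star(s)=\arg\min\{\|a\|_2^2:\ a\in\mathcal A,\ \mathbf 1^\top a=s\}.$$

The dispatch $a_t\in\mathcal A$ is chosen before $s_t$ is revealed. With $s_{-1}=0$ and $a_{-1}=0$, the setpoint mileage, the fleet mileage and the tracking error are
$$S_T=\sum_{t=0}^T|s_t-s_{t-1}|,\qquad M_T=\sum_{t=0}^T\|a_t-a_{t-1}\|_1,\qquad E_T=\sum_{t=0}^T|s_t-\mathbf 1^\top a_t|.$$
Every coordinate of $a^\star(s)$ is nondecreasing in $s$. Hence $S_T$ is the $\ell_1$ path length of the optimal dispatch, and it plays the role of $V_T$ in [1].

*Background.* Building $i$ receives the virtual setpoint $w_is_t$, where $w$ is a probability vector. The simulations of [1] use $w=\mathbf 1/n$. The dual loss of building $i$ is
$$\nu w_is_t-\min_{a\in[\underline a_i,\overline a_i]}(a^2+\nu a).$$
Its derivative is $w_is_t$ minus the minimizer, which is $-\nu/2$ clipped to the limits.

D-ODWDA, with the Euclidean proximal function and step $\alpha$, projects $-\alpha y_{i,t}$ onto the dual domain. We take this domain to contain $[-2\max_i\overline a_i,-2\min_i\underline a_i]$, so the projection does not affect the dispatch. Put $\eta=\alpha/2$, and let $r(y)$ be the Euclidean projection of $\eta y$ onto $\mathcal A$. With network matrix $P$, the algorithm is
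$$a_t=r(y_t),\qquad y_{t+1}=Py_t-a_t+s_tw,\qquad y_0=0.\tag{1}$$

**Assumption 1.** The matrix $P$ is irreducible and doubly stochastic.

**Assumption 2.** The step satisfies $0<\eta\le\min_iP_{ii}$.

Both assumptions hold in Section III, except in Section III-C, where we show that neither can be dropped.

We do not use the regret bound of [1]. The proof of its Lemma 3 replaces matrix powers by entrywise powers, and that lemma fails for a constant nonzero gradient, under which the averaged dual variable grows linearly. We also keep $\alpha$ independent of $T$. An unsaturated fleet following a constant setpoint $s\neq 0$ has error $(1-\eta)^t|s|$, so $\alpha=\beta/T$ with $\beta$ fixed gives $E_T=\Theta(T)$.

## III. Gains of D-ODWDA

Let $L=I-P$ and $H(y)=Py-r(y)$. For a set $J$ of buildings, let $D_J$ be the diagonal matrix of its indicator. Let $h_{ij}$ be the expected time for the Markov chain with transition matrix $P^\top$ to reach $j$ from $i$, with $h_{jj}=0$.

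### A. Technical lemmas

The next three lemmas are proved in Appendices A–C.

**Lemma 1.** The map $H$ preserves the coordinatewise order, and for all $y,z$,
$$\|H(y)-H(z)\|_1+\|r(y)-r(z)\|_1\le\|y-z\|_1.$$

**Lemma 2.** For $J\ne\emptyset$, the matrix $G_J=(L+\eta D_J)^{-1}=\sum_{t\ge0}(P-\eta D_J)^t$ exists and is nonnegative. It decreases entrywise as $J$ grows. Moreover, $\mathbf 1^\top G_{\{j\}}e_i=n/\eta+h_{ij}$.

Define
$$\Lambda_k=\max_{|J|=k}\mathbf 1^\top G_Jw,\qquad \Lambda^\circ=\frac n\eta+\max_{i,j}h_{ij}.$$
An *equilibrium* for $s$ is a solution of $Ly+r(y)=sw$. Summing the coordinates gives $\mathbf 1^\top r(y)=s$.

**Lemma 3.** An equilibrium $Y(s)$ can be assigned to every fleet and feasible setpoint so that $Y(0)=0$ and the following hold.

(a) If $s$ and $s'$ are $k$-secure, then $\|Y(s)-Y(s')\|_1\le\Lambda_k|s-s'|$.

(b) If the limits are tightened by a total amount $\Delta$ and $s$ stays feasible, then $Y(s)$ moves by at most $\Lambda^\circ\Delta$ in $\ell_1$.

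We write $A(s)=r(Y(s))$ for the equilibrium dispatch.

### B. Gain analysis

**Theorem 1 (Mileage).** For every fleet and every setpoint sequence, $M_T\le S_T$.

*Proof.* Let $q_t=y_{t+1}-y_t$, with $y_{-1}=0$. Then $q_{-1}=0$ and
$$q_t=H(y_t)-H(y_{t-1})+(s_t-s_{t-1})w.$$
Lemma 1 gives
$$\|q_t\|_1+\|a_t-a_{t-1}\|_1\le\|q_{t-1}\|_1+|s_t-s_{t-1}|.\tag{2}$$
Sum over $t=0,\dots,T$. ∎

No algorithm that eventually meets a constant setpoint can have a smaller gain. In the worst case, therefore, the hand-over costs no extra mileage.

**Theorem 2 (Exact tracking gain).** If all setpoints are $k$-secure, then
$$E_T\le\sum_{t=0}^T\|a_t-A(s_t)\|_1\le\Lambda_kS_T.$$
For all $P,w,\eta$ and $1\le k\le n$, the supremum of $E_T/S_T$ over fleets, $k$-secure sequences and horizons equals $\Lambda_k$. In particular, the gain for feasible setpoints is
$$\Lambda_1=\frac n\eta+\max_j\sum_iw_ih_{ij}.\tag{3}$$

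*Proof.* The first inequality holds because $\mathbf 1^\top A(s_t)=s_t$.

Let $d_t=\|y_t-Y(s_t)\|_1$. Since $y_{t+1}-Y(s_t)=H(y_t)-H(Y(s_t))$, Lemmas 1 and 3 give
$$d_{t+1}\le d_t-\|a_t-A(s_t)\|_1+\Lambda_k|s_{t+1}-s_t|.\tag{4}$$
We also have $d_0\le\Lambda_k|s_0|$ and $\|a_T-A(s_T)\|_1\le d_T$. Summing (4) over $t<T$ proves the second inequality.

For tightness, let $J$ attain $\Lambda_k$. Give the buildings in $J$ the limits $\pm1$ and the others $\pm\delta$. The constant setpoint $s_t=1$ is $k$-secure, and $S_T=1$. For fixed $T$, the error $E_T$ is continuous in $\delta\ge0$, so it suffices to evaluate it at $\delta=0$.

Put $Q=P-\eta D_J$ and consider $y_t=\sum_{u<t}Q^uw\ge0$. Then
$$\mathbf 1^\top\eta D_Jy_t=\mathbf 1^\top(I-Q)y_t=1-\mathbf 1^\top Q^tw\le1.$$
No building in $J$ exceeds its limit, so this sequence solves (1). Thus $E_T=\sum_{t\le T}\mathbf 1^\top Q^tw$, which tends to $\Lambda_k$. Formula (3) follows from Lemma 2. ∎

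The constant has a simple interpretation. An unserved unit of power performs a random walk and is absorbed with probability $\eta$ at each visit to an unsaturated building. The gain is its expected lifetime when the unsaturated buildings are placed as badly as possible.

**Corollary 1 (Time-varying limits).** Suppose that the limits change over time and that each $s_t$ is feasible in its own round. Let $C_T$ be the total variation of the $2n$ limits up to round $T$. Then
$$M_T\le S_T+2C_T,\qquad E_T\le\Lambda_1S_T+\Lambda^\circ C_T.$$

*Proof.* A change of total size $\Delta$ in the limits changes each of $r(y)$ and $H(y)$ by at most $\Delta$ in $\ell_1$. This adds $2\Delta$ to the right side of (2).

To compare consecutive equilibria, enlarge the old box to the smallest box containing both boxes, change the setpoint, and shrink to the new box. The setpoint is feasible throughout, and the limits move by $\Delta$ in total. By Lemma 3, (4) holds with $k=1$ and an extra term $\Lambda^\circ\Delta$. ∎

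The limits are fixed from now on.

**Corollary 2 (Reserves and cost).** Let $P$ be symmetric with spectral gap $g=1-\lambda_2(P)$. Let $w=\mathbf 1/n$ and $\theta=\eta/g$. Then
$$\frac n{k\eta}\le\Lambda_k\le\frac n{k\eta}+\frac{n-k}{kg},\qquad \|A(s)\|_2^2\le\Big(1+\frac{\theta^2}{4(1+\theta)}\Big)\|a^\star(s)\|_2^2.$$

*Proof.* Let $|J|=k$. The Cauchy–Schwarz inequality gives $n^2\le(\mathbf 1^\top G_J\mathbf 1)\,\eta k$, which is the lower bound. For the upper bound, put $u=(n/k)D_J\mathbf 1$, so that $\mathbf 1-u\perp\mathbf 1$. Then
$$\mathbf 1^\top G_J\mathbf 1=\max_x\Big\{\big[2u^\top x-\eta x^\top D_Jx\big]+\big[2(\mathbf 1-u)^\top x-x^\top Lx\big]\Big\}\le\frac{n^2}{k\eta}+\frac{n^2/k-n}{g}.$$

For the cost, write $A=A(s)$, $Y=Y(s)$ and $R=I+\eta L^+$, where $L^+$ is the pseudoinverse. The equilibrium equation shows that $A-\eta Y$ and $RA$ differ by a multiple of $\mathbf 1$. Since $A$ is the projection of $\eta Y$ and $\mathbf 1^\top(a^\star-A)=0$, we get $\langle RA,a^\star-A\rangle\ge0$. Hence $A^\top RA\le\|RA\|_2\|a^\star\|_2$.

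The spectrum of $R$ lies in $[1,1+\theta]$, so $(R-I)((1+\theta)I-R)\succeq0$. As in Kantorovich's inequality,
$$(2+\theta)A^\top RA\ge\|RA\|_2^2+(1+\theta)\|A\|_2^2\ge2\sqrt{1+\theta}\,\|RA\|_2\|A\|_2.$$
Therefore $\|A\|_2\le\frac{2+\theta}{2\sqrt{1+\theta}}\|a^\star\|_2$. Squaring gives the claim. ∎

### C. Examples

On the ring with weights $1/3$, two buildings at offset $d$ have $h_{ij}=\frac32d(n-d)$. For $w=\mathbf 1/n$,
$$\Lambda_1=\frac n\eta+\frac{n^2-1}4.\tag{5}$$
With these weights and the values $n=5$ and $\alpha=0.2$ of [1], the gain is 56. On a network with spectral gap bounded below and $\lceil n/2\rceil$-secure setpoints, the gain is $O(1/\eta)$ at every fleet size.

Suppose that $P$ is irreducible but only row-stochastic, as [1] allows, and that its stationary distribution has $\pi_j\ne1/n$. Take $w=\mathbf 1/n$, a constant setpoint $s>0$, a large limit at $j$, and zero limits elsewhere. Then (1) is linear and stable, and multiplying its fixed-point equation by $\pi^\top$ gives $a_{j,t}\to s/(n\pi_j)\ne s$. By continuity in the limits at each finite horizon, the tracking gain is infinite.

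Suppose instead that $P_{jj}<\eta\le1$. Take $w=e_j$, a constant $s>0$, and limits that are not reached. Then $a_{j,2}-a_{j,1}=\eta(P_{jj}-\eta)s<0$, while $\mathbf 1^\top a_t\to s$. Hence $M_T>S_T$ for large $T$. If $\eta>1$, this already happens at $T=1$.

## IV. The Mileage Price of Optimal Dispatch

On a ring, Corollary 2 gives a near-optimal dispatch when $\eta$ is a small multiple of $n^{-2}$. The response then slows down as buildings are added, even if they are all identical. A fixed $\eta$ avoids this slowdown but loses the cost guarantee. We now show that no algorithm avoids both defects while keeping a bound like Theorem 1.

### A. Formulation

The buildings lie on the ring $\mathbb Z_n$. An algorithm is *local* if $a_{i,t}\in[\underline a_i,\overline a_i]$ is a function of $n$, $i$, $t$, the past setpoints, and the limits of the buildings within distance $t$ of $i$. This allows unlimited memory, computation and message length. As in [1], the aggregate consumption is not fed back to the buildings. The *mileage gain* is the supremum of $M_T/S_T$ over fleets, feasible sequences and horizons.

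The *step* is the sequence $s_t=n$, $t\ge0$. Fix $0\le\varepsilon<1$ and $\rho\ge1$. A dispatch $a$ is *accurate* if
$$|\mathbf 1^\top a-n|\le\varepsilon n\qquad\text{and}\qquad\|a\|_2^2\le\rho\|a^\star(n)\|_2^2.$$

**Definition 1.** A local algorithm has *settling time* $\tau$ if the following holds for every $p$ dividing $n$. On every fleet of period $p$ for which the step is feasible, the response to the step is accurate in all rounds $t\ge\tau(p)$.

This expresses scalability: replicating a fleet must not slow the algorithm down. Let $\mu_n$ be the infimum of the mileage gains of local algorithms with settling time $\tau$.

Randomization does not reduce $\mu_n$, even if accuracy is required only in expectation. The mean dispatch is a deterministic local algorithm, and by convexity its mileage, error and cost are no larger than the expected ones.

### B. Optimal mileage gain

The following lemma is proved in Appendix D. It places flexible buildings at $K$ scales. Each time a new scale becomes visible, nearly the whole adjustment must move to it.

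**Lemma 4.** Let $K\ge1$, and let $t_1\le\dots\le t_K$ be rounds. Let $m\ge2$, $p_1,\dots,p_K$ and $n$ be powers of two with
$$p_1=m^K,\qquad p_{k+1}\ge m(t_k+p_k),\qquad p_K\le n.$$
There are fleets $\mathcal F_1,\dots,\mathcal F_K$ for which the step is feasible, where $\mathcal F_k$ repeats a pattern of length $p_k$ determined by $m,K,p_1,\dots,p_k$. If a local algorithm is accurate on $\mathcal F_k$ in round $t_k$ for every $k$, then its step response on $\mathcal F_K$ satisfies
$$M_{t_K}\ge(2K-1)\big(1-\varepsilon-6\sqrt{\rho/m}\big)S_{t_K}.$$

**Theorem 3 (Optimal mileage gain).** Let $\tau(p)=\tau_0p^c$ with $\tau_0,c\ge1$, and let $n\to\infty$ through powers of two. For fixed $\varepsilon$ and $\rho$,
$$\mu_n=\big(2(1-\varepsilon)+o(1)\big)\frac{\log\log n}{\log c}\quad\text{if }c>1,\qquad\quad \mu_n=\Theta(\log n)\quad\text{if }c=1.$$
If $\rho$ is allowed to depend on $n$ and $\mu_n$ stays bounded, then $\rho\ge n^{\Omega(1)}$.

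*Proof. Lower bounds.* In Lemma 4, take $t_k=\lceil\tau(p_k)\rceil$ and the least admissible $p_{k+1}$. Then
$$p_{k+1}\le6\tau_0m\,p_k^c.\tag{6}$$
For $c>1$, this gives
$$\log p_K\le c^{K-1}\Big(K\log m+\frac{\log(6\tau_0m)}{c-1}\Big).$$
For fixed $m$, we can therefore have $p_K\le n$ with $K=\log_c\log n-O(\log\log\log n)$. Apply the lemma, let $n\to\infty$, and then let $m\to\infty$.

For $c=1$, (6) gives $p_K\le(6\tau_0m^2)^K$. Fix $m$ with $6\sqrt{\rho/m}\le(1-\varepsilon)/2$, and take $K=\Omega(\log n)$.

Suppose finally that $\mu_n\le\mu$ for all $n$. Fix $K$ with $(2K-1)(1-\varepsilon)>2\mu$. By (6), $\log p_K=O(\log m)$, so we may take $m=n^{\Omega(1)}$. The lemma then forces $6\sqrt{\rho/m}\ge(1-\varepsilon)/2$.

*Upper bounds.* Let $\ell_0=1$. Let $\ell_k$ be the largest power of two not exceeding $\min\{n,\tau(2\ell_{k-1})\}$, and stop at $\ell_K=n$. Stage $k$ starts in round $\ell_k$, and stage $K$ never ends.

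Set $a_0=0$. In stage $k$, cut the ring into arcs of length $\ell_k$. In round $t$, each arc plays the optimal dispatch of its share $\ell_ks_{t-1}/n$, clipped to its feasible range. This rule is local.

Suppose that the fleet has period $p\le\ell_k$. Each arc then consists of whole periods, so the step response in stage $k$ is exactly $a^\star(n)$. For the first such $k$, either $k=0$ or $p\ge2\ell_{k-1}$. In both cases $\ell_k\le\tau(p)$, so the algorithm has settling time $\tau$.

Within a stage, the dispatch is a coordinatewise nondecreasing function of $s_{t-1}$. It vanishes at zero and has a 1-Lipschitz sum, so it is 1-Lipschitz in $\ell_1$. Each change of stage adds at most $2\max_{t\le T}|s_t|\le2S_T$ to the mileage. Hence $M_T\le(2K+1)S_T$. Multiplying all decisions by $1-\varepsilon$ preserves the settling time and gives $\mu_n\le(1-\varepsilon)(2K+1)$.

We always have $\ell_k\ge2\ell_{k-1}$, so $K\le\log_2n$. For $c>1$, we also have $\ell_k\ge\min\{n,\ell_{k-1}^c\}$, so $K\le\log_c\log_2n+2$. ∎

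This algorithm shares the limits within each arc. The order $\log\log n$ can also be attained by exchanging only dual variables.

**Corollary 3 (Two copies of D-ODWDA).** Let $\varepsilon>0$, $\rho>1$, and let $n\ge4$ be a power of two. There is an algorithm that sends two scalars to each neighbour per round, has settling time $O(p^6)$, and has mileage gain at most $2\log_2\log_2n+3$.

*Proof.* Let $\kappa=\min\{1,\sqrt{\rho-1}\}$ and $K=\lceil\log_2\log_2n\rceil$. For $0\le k\le K$, put
$$\ell_k=2^{2^k},\qquad \eta_k=\kappa/\ell_k^2,\qquad t_k=t_{k-1}+\lceil2\ell_k^3/(\kappa\varepsilon)\rceil,$$
with $t_{-1}=0$. Copy $k$ of (1) uses weights $1/3$, $w=\mathbf 1/n$ and step $\eta_k$. It starts from zero in round $t_{k-1}$. Its decisions are implemented from round $t_k$ until copy $k+1$ takes over, and copy $K$ is kept forever. The dispatch is zero before $t_0$. At most two copies run at any time.

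By Theorem 1, each copy has mileage at most $S_T$, so its dispatch has $\ell_1$ norm at most $S_T$. Routing each switch through zero gives $M_T\le(2K+1)S_T$.

Now take a fleet of period $p\le\ell_k$. We may assume $p\ge4$. Copy $k$ behaves as it does on the ring of size $p$, whose gap is $\frac43\sin^2(\pi/p)\ge p^{-2}$. Under the step, Lemma 1 shows that $y_t$ is nondecreasing and stays below $Y$. Thus $0\le a_t\le A$, and Corollary 2 with $\theta\le\kappa$ gives the cost condition.

The error is also nonincreasing. By Theorem 2 and (5), its relative size after $u$ rounds is at most $\Lambda_1/u\le2\ell_k^3/(\kappa u)$. Hence copy $k$ is accurate from round $t_k$ on. The first $k$ with $\ell_k\ge p$ has $\ell_k\le p^2$, so $t_k=O(p^6)$. ∎

### C. Anonymous algorithms

An algorithm is *anonymous* if all buildings, on rings of every size, run the same deterministic program. Its inputs are the building's limits, the virtual setpoints $s_t/n$, and one message per round from each of its two neighbours. This class contains D-ODWDA with any step-size schedule independent of $n$. It also contains gradient-tracking and primal-dual iterations whose parameters do not depend on $n$. For this class, no assumption on speed is needed.

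**Theorem 4 (Anonymous algorithms).** Consider the step responses of an anonymous algorithm on all fleets for which the step is feasible.

(a) If each response is eventually accurate, for fixed $\varepsilon$ and $\rho$, then the mileage gain is unbounded over rings.

(b) If each response converges to the optimal dispatch, then the gain is unbounded already on fleets in which every building has limits $\pm\frac12$ or $\pm3$.

*Proof.* Under the step, a building's decision in round $t$ depends only on the pattern of limits within distance $t$ of it.

(a) Fix $K$ and a large $m$. Given $p_1,\dots,p_k$, choose $t_k\ge t_{k-1}$ at which the algorithm is accurate on the ring formed by one period of $\mathcal F_k$. It is then accurate in that round on every replication of this ring. Choose $p_{k+1}$ as Lemma 4 requires, and finish with $n=p_K$. The lemma applies, and $K$ is arbitrary.

(b) Call the two types small and large, and describe a ring by a word in these two letters. Fix an even $N$ and let $K=N^2/2$. For $|j|\le N$, let $W_{0,j}$ be a word of length $4N$ with $2N+j$ large letters. Its large fraction is $\phi_j=\frac12+\frac j{4N}$.

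On any ring with this fraction, the optimum assigns $\frac12$ to each small building and $z_j=\frac12+\frac1{2\phi_j}\le\frac52$ to each large one. Note that $z_j-z_{j+1}\ge1/(8N)$.

Suppose the words $W_{k,j}$ have been defined. Choose a positive round $t_k$, later than those already chosen, at which the large buildings on each ring $W_{k,j}$ are within $1/(32N)$ of $z_j$. With $n_k=32Kt_k$, define by concatenation
$$W_{k+1,j}=W_{k,j-1}^{\,n_k}W_{k,j+1}^{\,n_k}\quad(|j|<N),\qquad W_{k+1,\pm N}=W_{k,\pm N}^{\,2n_k}.$$
The words of each level have a common length, and $W_{k,j}$ has large fraction $\phi_j$.

Pick a uniformly random building on the ring $W_{K,0}$, and let $W_{k,j_k}$ be its word at level $k$. The sequence $j_K=0,j_{K-1},\dots,j_0$ is a simple random walk absorbed at $\pm N$. Since $\mathbb Ej_0^2\le K$, it is absorbed with probability at most $1/2$. Given the walk, the building is large with probability at least $1/4$.

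For each $k<K$, the building's neighbourhood of radius $t_k$ leaves its run $W_{k,j_k}^{\,n_k}$ with probability at most $2t_k/n_k=1/(16K)$. So with probability at least $1/8-1/16=1/16$, the walk is not absorbed and
$$|a_{i,t_k}-z_{j_k}|\le\frac1{32N}\qquad\text{for all }0\le k\le K.$$
Such a building moves by at least $1/(16N)$ between each pair of rounds $t_k$ and $t_{k+1}$. Hence $M_{t_K}/S_{t_K}\ge K/(256N)=N/512$, and $N$ is arbitrary. ∎

## V. Conclusion

With a doubly stochastic network and a suitable constant step, D-ODWDA never amplifies the mileage of a regulation signal. Its worst-case tracking gain is the lifetime of an absorbed random walk. Its suboptimal dispatch is the cost of combining this mileage guarantee with scalability: on rings, any local algorithm with bounded mileage gain and polynomial settling time loses a polynomial factor in cost on some fleet. We have not determined the corresponding trade-off on other topologies, or when the buildings can observe the aggregate consumption.

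## Appendix

### A. Proof of Lemma 1

Each coordinate of $r$ is nondecreasing and $\eta$-Lipschitz. Hence $r(y)-r(z)=D(y-z)$ for a diagonal matrix $D$ with entries in $[0,\eta]$, and $H(y)-H(z)=(P-D)(y-z)$. The matrix $P-D$ is nonnegative, which gives order preservation. Its $j$th column sums to $1-D_{jj}$, so
$$\|H(y)-H(z)\|_1\le\sum_j(1-D_{jj})|y_j-z_j|=\|y-z\|_1-\|r(y)-r(z)\|_1.\qquad∎$$

### B. Proof of Lemma 2

The matrix $P-\eta D_J$ is nonnegative and irreducible. Its column sums are at most one, and at least one is smaller. Its spectral radius is therefore below one, which gives the series, its sign and its monotonicity in $J$.

Let $x_i=\mathbf 1^\top G_{\{j\}}e_i$. Then
$$x_i=1+\sum_lP_{li}x_l-\eta x_j\mathbb 1\{i=j\}.$$
Summing over $i$ gives $x_j=n/\eta$. The vector $x-x_j\mathbf 1$ vanishes at $j$ and satisfies the first-step equations for $h_{ij}$ at every $i\ne j$. These equations have a unique solution. ∎

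### C. Proof of Lemma 3

Let $s\ge0$. Call an equilibrium $y$ *regular* if $y\ge0$ and $\eta y_j\le\overline a_j$ for some $j$. The lower limits play no role for such equilibria.

*Uniqueness.* If $y$ and $z$ are regular, then $H(y)-H(z)=y-z$, so Lemma 1 gives $r(y)=r(z)$. Then $L(y-z)=0$, and we may assume $y=z+\xi\mathbf 1$ with $\xi\ge0$. For $j$ with $\eta y_j\le\overline a_j$, we get $0=r_j(y)-r_j(z)=\eta\xi$.

*Continuation.* Start from a regular equilibrium. Move $(s,\overline a)$ along a segment that ends at a feasible pair, with a nonzero velocity satisfying $\dot s\ge0$ and $\dot{\overline a}\le0$. Before the endpoint we have $\mathbf 1^\top r(y)=s<\mathbf 1^\top\overline a$, so the set $J=\{i:\eta y_i<\overline a_i\}$ is nonempty. Move $y$ with velocity
$$\dot y=G_J\big(\dot s\,w-(I-D_J)\dot{\overline a}\big)\ge0.\tag{7}$$
Buildings outside $J$ stay saturated. Thus $r(y)=\eta D_Jy+(I-D_J)\overline a$, and $y$ remains a regular equilibrium up to and including the first time a member of $J$ reaches its limit. At that time, update $J$ and continue. The set $J$ only shrinks, so the endpoint is reached after at most $n$ pieces.

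Starting from $s=0$ and $y=0$ proves existence. Let $Y(s)$ be the unique regular equilibrium.

*Bounds.* Suppose that only $s$ moves, towards a $k$-secure value $s'$. If $|J|\le k-1$ before the endpoint, then $s\ge\sum_{i\notin J}\overline a_i\ge s'$, a contradiction. Hence $|J|\ge k$, and (7) with Lemma 2 gives $\|\dot y\|_1\le\Lambda_k\dot s$. If only the limits move, they give $\|\dot y\|_1\le\Lambda^\circ\|\dot{\overline a}\|_1$.

Negative setpoints are handled by reversing signs. Setpoints of opposite signs are compared through $Y(0)=0$. ∎

### D. Proof of Lemma 4

*The fleets.* For $1\le k\le K$, put
$$\phi_k=m^{k-K-1},\qquad Z_k=\{i\in\mathbb Z_n:\ (i\bmod p_k)<\phi_kp_k\},\qquad F_k=Z_1\cup\dots\cup Z_k,$$
and let $F_0=\emptyset$. Each $\phi_kp_k$ is an integer, so $|Z_k|=\phi_kn$. The set $F_k$ has period $p_k$, and
$$|F_{k-1}|\le n\sum_{l<k}\phi_l\le\frac2m|F_k|.\tag{8}$$
In $\mathcal F_k$, the buildings of $F_k$ have limits $\pm m^K$ and the others have limits $\pm1/m$.

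Since $|F_k|\ge n/m^K$, sharing $n$ equally over $F_k$ is feasible. The optimal cost is therefore at most $n^2/|F_k|$. Let $b^k$ be the algorithm's dispatch on $\mathcal F_k$ in round $t_k$. By accuracy and the Cauchy–Schwarz inequality, every set $U$ satisfies
$$\Big|\sum_{i\in U}b_i^k\Big|\le n\sqrt{\rho|U|/|F_k|}.\tag{9}$$

*Indistinguishability.* Cut the ring at the multiples of $p_k$. Let $B_k$ be the union of the resulting arcs that come within distance $t_k$ of $\bigcup_{l>k}Z_l$, with $B_K=B_{K+1}=\emptyset$. The set $Z_l$ consists of $n/p_l$ runs, and forming $B_k$ extends each run by at most $t_k+p_k$ on either side. Hence
$$\frac{|B_k|}n\le\sum_{l>k}\Big(\phi_l+\frac{2(t_k+p_k)}{p_l}\Big)\le\frac2m+\frac4m=\frac6m.\tag{10}$$
Let $a_t$ be the step response on $\mathcal F_K$. The fleets $\mathcal F_k$ and $\mathcal F_K$ differ only on $\bigcup_{l>k}Z_l$. By locality, $a_{i,t_k}=b_i^k$ for all $i\notin B_k$.

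*Counting the movement.* The sets
$$U_k=F_k\setminus(F_{k-1}\cup B_k\cup B_{k+1})$$
are disjoint. Both $B_k$ and $B_{k+1}$ are unions of whole periods of $F_k$, so (8) and (10) give $|F_k\setminus U_k|\le(14/m)|F_k|$.

The entries of $b^k$ sum to at least $(1-\varepsilon)n$, and those outside $F_k$ contribute at most $n/m$. Applying (9) to $F_k\setminus U_k$ gives
$$\sum_{i\in U_k}a_{i,t_k}\ge X:=n\big(1-\varepsilon-1/m-\sqrt{14\rho/m}\big).$$
For $k<K$, the set $U_k$ lies in $F_k$ and avoids $B_{k+1}$. Applying (8) and (9) at level $k+1$ gives
$$\sum_{i\in U_k}a_{i,t_{k+1}}\le X':=n\sqrt{2\rho/m}.$$

The total adjustment on $U_k$ thus starts at zero, reaches at least $X$, and for $k<K$ is later at most $X'$. Adding over the disjoint sets,
$$M_{t_K}\ge(2K-1)X-(K-1)X'\ge(2K-1)(X-X'/2).$$
The claim follows from $S_{t_K}=n$, $1/m\le\sqrt{\rho/m}$ and $1+\sqrt{14}+\sqrt2/2<6$. ∎

## References

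[1] A. Lesage-Landry and D. S. Callaway, "Dynamic and distributed online convex optimization for demand response of commercial buildings," arXiv:2002.00099, 2020.

[2] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed optimization on dynamic networks," arXiv:1412.7215, 2014.

[3] S. Shahrampour and A. Jadbabaie, "Distributed online optimization in dynamic environments using mirror descent," arXiv:1609.02845, 2016.

[4] Y. Zhang, R. J. Ravier, V. Tarokh, and M. M. Zavlanos, "Distributed online convex optimization with improved dynamic regret," arXiv:1911.05127, 2019.

[5] P. Sharma, P. Khanduri, L. Shen, D. J. Bucci Jr., and P. K. Varshney, "On distributed online convex optimization with sublinear dynamic regret and fit," arXiv:2001.03166, 2020.

[6] A. Cherukuri and J. Cortés, "Initialization-free distributed coordination for economic dispatch under varying loads and generator commitment," arXiv:1409.4382, 2014.

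[7] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and its application to economic dispatch of power systems," arXiv:1510.08579, 2015.

[8] H. Yun, H. Shim, and H.-S. Ahn, "Initialization-free privacy-guaranteed distributed algorithm for economic dispatch problem," arXiv:1801.01658, 2018.

[9] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.

[10] A. Harten, "High resolution schemes for hyperbolic conservation laws," *J. Comput. Phys.*, vol. 49, 1983.

[11] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," *IEEE Trans. Control Netw. Syst.*, vol. 2, 2015.

[12] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, 2016.

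[13] D. Angluin, "Local and global properties in networks of processors," in *Proc. STOC*, 1980.

[14] Y. Birk, I. Keidar, L. Liss, A. Schuster, and R. Wolff, "Veracity radius: Capturing the locality of distributed computations," in *Proc. PODC*, 2006.

[15] R. Krishnaswamy, S. Li, and V. Suriyanarayana, "Online unrelated-machine load balancing and generalized flow with recourse," arXiv:2211.16216, 2022.
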